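\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite,amssymb,amsfonts,amsthm,amsmath}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Sieve}{\textsc{Sieve}}
\newcommand{\Decode}{\textsc{Decode}}
\newcommand{\Read}{\textsc{Read}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{defin}{Definition}

\begin{document}
\title{Poisson Group Testing in $s$ Stages: Two Stages per Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Poisson group testing, the number of defectives among $n$ subjects is a
right-truncated Poisson variable with parameter $\lambda$. Emad and Milenkovic
identified the defectives without error in about $\log(n/\lambda)$ stages, with
an expected number of tests about $1.884$ times the entropy. We study the
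redundancy of $s$-stage testing, that is, the optimal expected number of tests
minus the entropy. For constant $\lambda$, we determine it up to a constant
factor for every $s\ge2$ except $s=5$. Every two additional stages contribute
one more iteration of the logarithm, and $2\log^*n+O(1)$ stages are necessary
and sufficient for bounded redundancy. For $s=5$, our bounds differ by a
factor of at most $O(\sqrt{\log\log n})$. We also show that the number of
stages needed to replace $1.884$ by $1$ is exactly four when $\lambda$ is
constant, and exactly three when $\lambda\to\infty$ and $\lambda=o(n)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Group testing (GT) locates the defective members of a population by testing
pools, where a test is positive exactly when its pool contains a
defective~\cite{D43,AJS19}. A semi-adaptive method performs its tests in
stages. Tests within a stage run in parallel, and each stage may depend on the
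results of the earlier ones. The number of tests measures the cost of the
method, and the number of stages measures its delay.

Emad and Milenkovic~\cite{EM15} introduced Poisson probabilistic GT (PGT), in
which the number of defectives has a right-truncated Poisson law with parameter
$\lambda=o(n)$. They gave lower and upper bounds for nonadaptive testing with
vanishing error and for semi-adaptive testing with zero error. In the latter
setting, their lower bound is the entropy $H\sim\lambda\log_2(n/\lambda)$ of the
defective set. Their upper bound is $(\e\log2+o(1))H\approx1.884H$, with about
$\log(n/\lambda)$ stages~\cite[Thms.~8 and~9]{EM15}.

The related literature separates according to whether errors are allowed. With
vanishing error and a growing number of defectives, the nonadaptive threshold
is now known to first order for the i.i.d.\ and fixed-size
priors~\cite{CGHL,BPS}. Damaschke and Muhammad~\cite{DM12} reached the counting
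bound to first order with a small failure probability, using two stages for
very few defectives and four for any sublinear number. Two stages were later
shown to suffice for $n^\theta$ defectives, $0<\theta<1$~\cite{S19,HL19}.

With zero error and a known number of defectives, the counting bound is reached
to first order by adaptive testing~\cite{H72}; see~\cite{V20} for multistage
methods with few defectives. For a random number of defectives, the closest
work concerns two stages. Berger and Levenshtein~\cite{BL02} determined the
order of the expected number of tests for an i.i.d.\ prior with prevalence $p$.
When $p$ is of order $1/n$, this order is $\log^2n/\log\log n$. M\'ezard and
Toninelli~\cite{MT11} showed that two stages lose a factor of at least
$1/\log2$ as $p\to0$, and that this is tight for $p=n^{-\beta}$ with
$0<\beta<1/2$; see also~\cite{A20}. We know of no earlier result that determines
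the additive gap to the entropy as a function of the number of stages.

Our main contribution is such a result. Let $R_s$ be the optimal expected
number of tests of a zero-error $s$-stage method, minus $H$, and let $L_k$ be
the $k$-fold logarithm of $n$. For $\lambda$ bounded away from zero and
infinity, we prove
\begin{equation}\label{eq:main}
R_s=\begin{cases}
\Theta\big(L_k^2/L_{k+1}\big), & s=2k,\ k\ge1,\\
\Theta(L_1), & s=3,\\
\Theta\big(\sqrt{L_kL_{k+1}/L_{k+2}}\big), & s=2k+1,\ k\ge3.
\end{cases}
\end{equation}
The case $s=2$ is the Poisson counterpart of~\cite{BL02}, and we do not claim
it as new. The case $s=5$ remains open between $\sqrt{L_2L_3/L_4}$ and $L_2$.
The constants do not depend on $k$, and it follows that bounded redundancy
takes $2\log^*n+O(1)$ stages. For $\lambda\to\infty$, we show that three stages
attain $(1+o(1))H$. Thus, throughout the range $1\le\lambda=o(n)$, the factor
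$1.884$ of~\cite{EM15} drops to $1$, and the number of stages drops to at most
four. Trade-offs with iterated logarithms also occur in the communication
complexity of sparse set disjointness~\cite{ST13}, where each round contributes
one logarithm.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:nonadaptive} studies
what one stage can accomplish. Section~\ref{sec:adaptive} proves the lower
bounds and then the upper bounds, and Section~\ref{sec:discussion} collects the
results. The Appendix contains a construction needed for odd $s\ge7$.

\section{Problem setup}\label{sec:model}

We write $\log$ for the natural logarithm, $L_1=\log n$ and
$L_{k+1}=\log L_k$. The least $k$ with $L_k\le1$ is $\log^*n$. Entropies and
divergences are measured in bits.

The subjects are $1,\dots,n$. The defective set is $\cD$, and $D=|\cD|$. As
in~\cite{EM15}, $D$ is Poisson$(\lambda)$ conditioned on $D\le n$, and $\cD$ is
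uniform given $D$. Hence a set $\sigma$ has probability
\[
P(\sigma)=c(n)\,\e^{-\lambda}\lambda^{|\sigma|}\frac{(n-|\sigma|)!}{n!},
\qquad 1\le c(n)\le\e^{\lambda}.
\]
Two immediate consequences are
\begin{align}
P(\sigma\setminus\{x\})&\le (n/\lambda)P(\sigma)\quad\text{for }x\in\sigma,
\label{eq:ratio}\\
\Pr(D\ge d)&\le\E\binom Dd\le\lambda^d/d!.\label{eq:moments}
\end{align}
Moreover, $(n/\e)^d\le n!/(n-d)!\le n^d$ and $\E D=\lambda(1-\Pr(D=n))$. For
$\lambda\le n/3$, the entropy of $\cD$ is therefore
\begin{equation}\label{eq:entropy}
H=\lambda\log_2(n/\lambda)+O(\lambda).
\end{equation}

Let $\bar m_s$ be the least expected number of tests of an $s$-stage method
that always identifies $\cD$. Stages may be empty. The \emph{redundancy} is
$R_s=\bar m_s-H$. Randomization does not lower $\bar m_s$, since the coins can
be fixed. We therefore use deterministic methods in lower bounds and randomized
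methods in constructions.

For a deterministic method, the \emph{history} $T_j(\sigma)$ consists of the
results of the first $j$ stages when the defective set is $\sigma$. A subject
is \emph{cleared} once it has appeared in a negative test. By induction on the
stages,
\begin{equation}\label{eq:closure}
T_j(\sigma\cup\{x\})=T_j(\sigma)\quad\text{if $T_j(\sigma)$ does not clear }x.
\end{equation}
Each of our methods ends by testing every uncleared subject individually, so
it never errs.

Except in Lemma~\ref{lem:estimate} and Section~\ref{sec:growing}, we assume
$1/\Lambda\le\lambda\le\Lambda$ for a fixed $\Lambda$. Implied constants depend
only on $\Lambda$, and ``large'' means larger than a threshold depending only on
$\Lambda$. In particular, neither depends on the number of stages.

\section{Nonadaptive components for Poisson PGT}\label{sec:nonadaptive}

\subsection{Lower bound on the resolution of one stage}

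We first show that a small number of tests cannot reliably confine even one
defective to a short list. The proof extracts elements one at a time in order
to compress a set, an idea used for sampling problems by Kapralov et
al.~\cite{KNPWWY}. Since an element cannot be subtracted from a Boolean OR, we
use a random coloring to keep track of the test results.

\begin{lemma}\label{lem:peel}
Fix $m$ tests, and let $\mathbf y(\sigma)$ be their results on $\sigma$. Let
$16\le d\le n/2$ and $\theta=2^{-20m/d}/(8d)$. Assign to each result vector
$\mathbf y$ a list $\cL(\mathbf y)$ of at most $\theta n$ subjects. Then, for
some $1\le i\le d$, at least a fraction $2^{-d-1}$ of the $i$-element sets
$\sigma$ are disjoint from $\cL(\mathbf y(\sigma))$.
\end{lemma}
\begin{proof}
Call a $d$-element set \emph{peelable} if each nonempty subset $\tau$ of it
meets $\cL(\mathbf y(\tau))$. Let $f$ be the fraction of peelable sets. By a
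union bound over the subsets of a random $d$-element set, it suffices to prove
$f\le1/2$.

Order a peelable set as $x_1,\dots,x_d$ by repeatedly removing the smallest
element of $\tau\cap\cL(\mathbf y(\tau))$, where $\tau$ is the remaining set.
Then color its elements red or blue by independent fair coins. For a test $t$,
consider the subsequence of elements lying in $t$, and let $G_t$ be the length
of its final run of red elements. We have $\E G_t\le1$. By the Markov and
Chebyshev inequalities, with probability at least $1/2$ both
$\sum_tG_t\le4m$ and at least $d/4$ elements are red. Call such a colored set
good.

A good colored set is determined by its blue elements, the vector $(G_t)$, the
color sequence, and the position of each red element in the list from which it
was removed. Indeed, suppose $x_1,\dots,x_{j-1}$ have been recovered. A test
$t$ containing a remaining blue element is positive on the remaining set. Any
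other test $t$ is positive exactly when fewer than $G_t$ of its red elements
have been removed after its last blue element, or since the start if it has no
blue element. Thus the current list is known. If $x_j$ is blue, it is the
smallest remaining blue element of this list. If it is red, its position is
given.

There are at most $\binom{5m}{m}\le2^{5m}$ vectors $(G_t)$. Counting by the
number $i$ of red elements gives
\[
f\binom nd2^{d-1}\le\sum_{d/4\le i\le d}\binom n{d-i}2^{5m}2^d(\theta n)^i.
\]
Since $\binom n{d-i}\le(2d/n)^i\binom nd$, we obtain
$f\le2^{5m+1}\sum_{i\ge d/4}(2d\theta)^i\le\frac83\,2^{-d/2}<\frac12$.
\end{proof}

\subsection{Constructive one-stage procedures}\label{sec:procedures}

The procedures below act on \emph{objects}, which are disjoint and possibly
empty sets of subjects. An object enters a test as a whole. It is
\emph{occupied} if it contains a defective, and cleared if it enters a negative
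test.

Let $b=\lceil\log_2n\rceil$, and give the subjects independent uniform
\emph{addresses} in $\{0,1\}^b$. An \emph{$r$-cell} consists of the subjects
with a given address prefix of length $r$. A list $\cL$ of cells is
\emph{exact} if each listed cell contains exactly one defective and there are
no other defectives. The \emph{risk} of a random list is
\[
\Pr(\cL\text{ is not exact})+\E(|\cL|-D)^+.
\]
Each call of a procedure uses fresh coins. If a procedure is called only on
some event, we may bound its contribution to the risk by the risk it would have
if it were always called.

\subsubsection{Sieving}
The procedure $\Sieve(d,\xi)$ performs $\lceil\e(d+1)\xi\rceil$ tests, each
containing each object independently with probability $1/(d+1)$. This is the
standard Bernoulli design, also used in Method~I of~\cite{EM15}. If at most $d$
objects are occupied, a test clears a given unoccupied object with probability
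at least $1/(\e(d+1))$. That object therefore remains uncleared with
probability at most $\e^{-\xi}$.

For large $r$, \eqref{eq:moments} gives $d=O(r/\log r)$ with
$\Pr(D>d)\le4^{-r}$. We write $\Sieve[r]$ for $\Sieve(d,2r)$ applied to the
$r$-cells, with the list of uncleared cells as output. On average, it lists at
most $2^r(4^{-r}+\e^{-2r})$ unoccupied cells. Two defectives share a cell with
probability at most $\lambda^22^{-r}$. Consequently,
\begin{equation}\label{eq:sieve}
\Sieve[r]\text{ uses }O(r^2/\log r)\text{ tests and has risk }O(2^{-r}).
\end{equation}

\subsubsection{Estimating}
Pools of geometrically varying density are a familiar way to estimate
$D$~\cite{DM10}. We need a version that very rarely underestimates.

\begin{lemma}\label{lem:estimate}
For every $\lambda>0$ and every integer $\xi\ge1$, $O(\xi)$ nonadaptive tests
yield a positive integer $\hat D$ with $\Pr(\hat D<D)\le\e^{-\xi}$ and
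$\E\hat D^2=O((\lambda+1)^2)$. The constants are absolute.
\end{lemma}
\begin{proof}
Put $\mu=\lambda+1$. For $0\le j\le\xi$, group $j$ consists of
$t_j=\lceil\xi2^{-j}\rceil+10$ tests, each containing each subject
independently with probability $1-\exp(-1/(\mu2^j))$. A group passes if at
least half of its tests are negative. Let $J$ be the first passing group, or
$\xi+1$ if there is none, and set $\hat D=\lceil6\mu4^J\rceil$.

If $D>6\mu4^j$, group $j$ passes with probability at most
$2^{t_j}\exp(-3\cdot2^jt_j)\le\e^{-2\xi}$. Using Markov's inequality for the
case $J=\xi+1$, we get
$\Pr(\hat D<D)\le(\xi+1)\e^{-2\xi}+4^{-\xi}/24\le\e^{-\xi}$.

Given $D$, group $j$ fails with probability at most
$\min\{1,(4D/(\mu2^j))^{t_j/2}\}\le(4D/(\mu2^j))^5$. By \eqref{eq:moments},
$\E D^5=O(\mu^5)$. Hence $\Pr(J>j)=O(32^{-j})$ and $\E16^J=O(1)$.
\end{proof}

\subsubsection{Decoding}
Let $d,v,\xi$ be positive integers. The procedure $\Decode(d,v,\xi)$ acts on at
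most $2^v$ objects. It performs $d(v+4(d+\xi+2))$ tests, each containing each
object independently with probability $1-2^{-1/d}$. A family of objects is
\emph{consistent} if it would produce the observed results. Let $\hat K$ be a
nonnegative integer for which $2^{-\hat K/d}$ is nearest to the fraction of
negative tests, with $\hat K=\infty$ if that fraction is zero.

The procedure \emph{accepts} if $\hat K=d$ and there is a unique smallest
consistent family, which has $d$ members. It then outputs that family.
Otherwise it raises an \emph{alarm}. If exactly $d$ objects are occupied, an
accepted output is correct. Part (a) below is the classical random coding bound
for separating designs~\cite{M78}, with the smallest satisfying set
decoder~\cite{ABJ14}.

\begin{lemma}\label{lem:decode}
Suppose that $K$ objects are occupied.
\begin{itemize}
\item[(a)] If $K\le d$, they form the unique smallest consistent family with
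probability at least $1-\e^{-\xi}$.
\item[(b)] $\Pr(\hat K\ne K)\le2\exp(-v4^{-K/d}/(8d))$.
\item[(c)] If $K\ne d$, then $\Pr(\hat K=d)\le2\exp(-v/(32d))$.
\end{itemize}
\end{lemma}
\begin{proof}
We use $1-2^{-1/d}\ge1/(2d)$. For (a), a different family of size at most $K$
omits $i\ge1$ occupied objects and adds $i'\le i$ others. It agrees with the
true family on one test with probability at most
$\frac12(2^{-i/d}+2^{-i'/d})$. This is at most $2^{-i'/d}$, and at most
$1-1/(4d)$ if $i'=0$. With $w=4(d+\xi+2)$, the failure probability is at most
$2^d(\e^{-w/4}+\sum_{i'\ge1}2^{-wi'})\le\e^{-\xi}$.

There are at least $dv$ tests, independently negative with probability
$2^{-K/d}$. The events in (b) and (c) require the fraction of negative tests to
deviate from its mean by at least $2^{-K/d}/(4d)$ and $1/(8d)$, respectively.
Hoeffding's inequality gives both bounds.
\end{proof}

\subsubsection{Reading}
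The procedure \Read{} extends a nonempty list of $r$-cells to a list of
$(r+v)$-cells. It detects multiple defectives by the weight of the result, as
in~\cite{SAFFRON}, but uses only $v$ tests per cell.

The \emph{word} of a subject consists of its address bits $r+1,\dots,r+v$. A
vector of length $v$ is \emph{balanced} if its weight lies in $[0.48v,0.52v]$. A
subject is \emph{regular} if it lies in a listed cell and has a balanced word.
For each listed cell and each $i\le v$, we test the regular subjects of that
cell whose $i$th word bit is $1$, together with \emph{all} irregular subjects.
The procedure accepts if the result vector of every listed cell is balanced. It
then appends each result vector to the prefix of its cell. Otherwise it raises
an alarm.

Call two words \emph{close} if their Hamming distance is at most $0.08v$. The
binary entropy of $0.08$ is less than $0.41$, so a uniform word is close to a
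given word with probability at most $2^{-0.59v}$.

\begin{lemma}\label{lem:read}
The probability that the input is exact and \Read{} raises an alarm is at most
$2\lambda\e^{-v/1250}$. If \Read{} accepts, every input cell is occupied, and
the word of every uncleared subject is close to the word of a defective. If, in
addition, no two defectives have close words, the output is exact.
\end{lemma}
\begin{proof}
On an exact input, an alarm requires a defective with an unbalanced word.
Hoeffding's inequality gives the first claim.

If the procedure accepts, some test is negative, so all irregular subjects are
cleared. The result vector of a cell is then the OR of the words of its
defectives. This vector is nonzero, so the cell is occupied. The word of an
uncleared subject is balanced and lies coordinatewise below the result vector
of its cell. Any two balanced words below a balanced vector are close. This
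proves the second claim. It also shows that, in the absence of close pairs of
defectives, each cell has exactly one defective, whose word is the result
vector.
\end{proof}

\section{Semi-adaptive methods for Poisson PGT}\label{sec:adaptive}

\subsection{Lower bounds on the expected number of tests}\label{sec:lower}

Fix an optimal deterministic $s$-stage method, and put $\rho=R_s+2$. For a
history $h$ of $j<s$ stages, let $M(h)$ be the number of tests in stage $j+1$.

Small redundancy forces most tests to be positive with probability near $1/2$.
An additional defective disturbs this balance, so a stage must be short as long
as an additional defective is plausible. Several additional defectives make
almost all tests positive, so that a stage reveals little. We combine these
effects by following random sets whose elements the method has not yet located.

\begin{defin}
A random nonempty set $S$ of subjects is \emph{$(d,\alpha,\kappa)$-diffuse after
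stage $j$} if $|S|\le d$ and
\[
\Pr(S=\sigma)\le\alpha P(\sigma),\qquad
\Pr(x\in S\mid T_j(S)=h)\le\kappa/n
\]
for every set $\sigma$, subject $x$ and history $h$ of positive probability.
Necessarily $d,\alpha,\kappa\ge1$. Let $Z_j$ be the infimum of $d\alpha\kappa$
over such random sets.
\end{defin}

For example, a uniform singleton is $(1,O(1),1)$-diffuse after stage $0$. In
the next three lemmas, $S$ is $(d,\alpha,\kappa)$-diffuse after stage $j<s$. We
write $h=T_j(S)$. For a test $t$ of stage $j+1$, let $q_t$ be the conditional
probability, given $h$, that $S$ meets $t$.

\begin{lemma}\label{lem:balance}
$\E\sum_t(q_t-1/2)^2\le\alpha\rho$.
\end{lemma}
\begin{proof}
Let $Y$ be the result vector of stage $j+1$, and put
$I=M(h)+\log_2P(Y\mid h)$. Under the prior $P$, the mean of $I$ is the expected
number of tests in this stage minus the conditional entropy of their results.
These differences are nonnegative for all stages, and by the chain rule they
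sum to $R_s$. Thus $\E_PI\le R_s$. Also $\E_PI^-\le\E_P2^{-I}\le1$, so
$\E_PI^+\le R_s+1$.

Let $Q$ be the law of $S$, and let $U_h$ be uniform on $\{0,1\}^{M(h)}$. The
chain rule and data processing give
\[
\E_Q\,\mathrm{KL}(Q_{Y|h}\|U_h)
=\E_Q\,\mathrm{KL}(Q_{Y|h}\|P_{Y|h})+\E_QI
\le\log_2\alpha+\alpha(R_s+1)\le\alpha\rho .
\]
By subadditivity of entropy and Pinsker's inequality,
$\mathrm{KL}(Q_{Y|h}\|U_h)\ge\sum_t(q_t-1/2)^2$.
\end{proof}

Let $\pi_h$ be the conditional law, given $h$, of a uniformly chosen element of
$S$. Then $\pi_h(x)\le\kappa/n$ for each subject $x$, and $\pi_h(t)\ge q_t/d$ for
each test $t$. Given $h$, draw $X_1,X_2,\dots$ from $\pi_h$, independently of
each other and of $S$. Put $S_g=S\cup\{X_1,\dots,X_g\}$.

\begin{lemma}\label{lem:copies}
The set $S_g$ has history $h$. After stage $j$, it is
\[
\big(d+g,\ \alpha(1+(d+g)\kappa/\lambda)^g,\ (g+1)\kappa\big)\text{-diffuse}.
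\]
Moreover, $\E M(h)=O(d^3\alpha\kappa\rho)$.
\end{lemma}
\begin{proof}
No $X_i$ is cleared by $h$, so \eqref{eq:closure} shows that the history is
unchanged. The first and third parameters follow. For the second, use induction
and \eqref{eq:ratio} in
\[
\Pr(S_i=\sigma)\le\Pr(S_{i-1}=\sigma)
+\frac\kappa n\sum_{x\in\sigma}\Pr(S_{i-1}=\sigma\setminus\{x\}).
\]

Given $h$, the set $S_1$ meets $t$ with probability
$q_t'\ge q_t+q_t(1-q_t)/d$. If $|q_t-1/2|\le1/4$, then
$q_t'-q_t\ge3/(16d)$. Every test therefore satisfies
$(q_t-1/2)^2+(q_t'-1/2)^2\ge(11d)^{-2}$. Sum over the tests and apply
Lemma~\ref{lem:balance} to $S$ and to $S_1$.
\end{proof}

To pass to the next stage, we use the following \emph{restriction rule}. Let
$S'$ be $(d',\alpha',\kappa')$-diffuse after stage $j$. Suppose that, with
probability at least $1/4$, its next result vector lies in a set of at most $K$
vectors determined by $T_j(S')$. Then there is a
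$(d',8\alpha',8K\kappa')$-diffuse set after stage $j+1$. To obtain it, condition
$S'$ on the event that its result vector has conditional probability at least
$1/(8K)$ given $T_j(S')$. This event has probability at least $1/8$ and is
determined by $T_{j+1}(S')$. On this event, revealing the result vector
increases each conditional probability by a factor of at most $8K$.

\begin{lemma}\label{lem:step}
Put $Z=d\alpha\kappa$.
\begin{itemize}
\item[(a)] There is a $(d,8\alpha,\kappa')$-diffuse set after stage $j+1$ with
$\log\kappa'=O(Z^3\rho)$.
\item[(b)] $\log Z_{j+1}=O(d\log^2(Z\rho)+\alpha\rho)$.
\end{itemize}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:copies}, there is $1\le M^*=O(Z^3\rho)$ such that
$M(h)\le M^*$ with probability at least $3/4$. The restriction rule with
$K=2^{M^*}$ gives (a).

Call a test \emph{light} if $q_t<1/4$. By Lemma~\ref{lem:balance}, the expected
number of light tests is at most $16\alpha\rho$. Thus, with probability at
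least $1/2$, we have $M(h)\le M^*$ and at most $64\alpha\rho$ tests are light.
Take $g=\lceil4d\log(2M^*)\rceil$. Given such a history, a test that is not
light misses $S_g$ with probability at most $(1-1/(4d))^g\le1/(2M^*)$. With
conditional probability at least $1/2$, all these tests are positive. Apply the
restriction rule to $S_g$ with $K=2^{64\alpha\rho}$. Since
$g=O(d\log(Z\rho))$, Lemma~\ref{lem:copies} gives (b).
\end{proof}

The next lemma handles the first and last stages.

\begin{lemma}\label{lem:ends}
\leavevmode
\begin{itemize}
\item[(a)] For $16\le d\le n/2$, there is a $(d,\alpha,\kappa)$-diffuse set
after stage $1$ with $\log\alpha=O(d\log d)$ and
$\log\kappa=O(\rho/d+d\log d)$.
\item[(b)] The last stage has at least as many tests as there are uncleared
nondefective subjects before it. Moreover, $n=O(Z_{s-1}^3\rho)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Lemma~\ref{lem:copies}, applied to a uniform singleton, shows that stage
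$1$ has $m=O(\rho)$ tests. With $\theta$ as in Lemma~\ref{lem:peel}, let
\[
\cL(\mathbf y)=\{x:\Pr(x\in\cD,\ D\le d\mid\mathbf y)>d/(\theta n)\}.
\]
This list has at most $\theta n$ elements. Let $\mathcal E$ be the event that
$1\le D\le d$ and $\cD$ is disjoint from its list. By Lemma~\ref{lem:peel},
\[
p:=\Pr(\mathcal E)\ge2^{-d-1}\min_{1\le i\le d}\Pr(D=i)=\e^{-O(d\log d)}.
\]
Condition $\cD$ on $\mathcal E$ and on having a result vector with
$\Pr(\mathcal E\mid\mathbf y)\ge p/2$. This joint event has probability at
least $p/2$. The resulting set is $(d,2/p,2d/(\theta p))$-diffuse.

(b) Let $\sigma$ have history $h$ after stage $s-1$, and let $\mathcal A$ be the
set of uncleared subjects. For $x\in\mathcal A\setminus\sigma$, both
$\mathcal A$ and $\mathcal A\setminus\{x\}$ have history $h$, by
\eqref{eq:closure}. To distinguish them, the last stage needs a test whose
intersection with $\mathcal A$ is $\{x\}$. This proves the first claim. A
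$(d,\alpha,\kappa)$-diffuse set is nonempty and lies in $\mathcal A$, so each of
its histories has $|\mathcal A|\ge n/\kappa$. Lemma~\ref{lem:copies} now gives
$n/\kappa-d\le\E M(h)=O(d^3\alpha\kappa\rho)$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $1/\Lambda\le\lambda\le\Lambda$ and $k\ge1$, and suppose $L_k$ is large.
Then
\[
R_{2k}=\Omega\big(L_k^2/L_{k+1}\big),\qquad
R_{2k+1}=\Omega\big(\sqrt{L_kL_{k+1}/L_{k+2}}\big),\qquad
R_3=\Omega(L_1).
\]
\end{theorem}
\begin{proof}
We may assume $\rho\le L_1^2$, so every $d$ used below is at most $n/2$.
Applying part (a) and then part (b) of Lemma~\ref{lem:step} gives
$\log Z_{j+2}=O(Z_j^7\rho^2)$. Put $z_j=C\rho Z_j$ for a large constant $C$.
Together with Lemma~\ref{lem:ends}(b), this yields
\[
z_{s-1}^3\ge n,\qquad \log z_{j+2}\le z_j^7\quad(0\le j\le s-3).
\]
For $s\in\{2k,2k+1\}$, induction on $i$ now shows that
\begin{equation}\label{eq:iterate}
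\log z_{s-1-2i}\ge L_{i+1}/14\qquad(0\le i\le k-1).
\end{equation}
Indeed, the induction step only requires
$(L_{i+1}-\log14)/7\ge L_{i+1}/14$, and $L_{i+1}\ge L_k$ is large.

\emph{Case 1: $s=2k$.} By \eqref{eq:iterate}, $\log z_1\ge L_k/14$.
Lemma~\ref{lem:ends}(a) with $d=\max\{16,\lceil\sqrt{\rho/\log\rho}\,\rceil\}$
gives $\log z_1=O(\sqrt{\rho\log\rho})$. Hence $\rho=\Omega(L_k^2/L_{k+1})$.

\emph{Case 2: $s=2k+1$.} By \eqref{eq:iterate}, $\log z_2\ge L_k/14$.
Lemmas~\ref{lem:ends}(a) and~\ref{lem:step}(b) give
\[
L_k=O\Big(d\,(\rho/d+d\log d+\log\rho)^2+\rho\,\e^{O(d\log d)}\Big).
\]
Taking $d=16$ shows that $\rho=\Omega(\sqrt{L_k})$, so $\rho$ is large. Now take
$d=\lfloor c\log\rho/\log\log\rho\rfloor$, where the constant $c>0$ is so small
that the exponential factor is at most $\sqrt\rho$. Then $L_k=O(\rho^2/d)$ and
$d=\Omega(L_{k+1}/L_{k+2})$, which proves the claim.

\emph{Case 3: $s=3$.} We may assume $\rho\le L_1$, so that $\bar m_3=O(L_1)$. By
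Lemma~\ref{lem:step}(a), there is a $(1,O(1),\e^{O(\rho)})$-diffuse set $S$
after stage $1$. It satisfies $\E M(h)=O(\bar m_3)$. Thus, with probability at
least $1/2$, stage $2$ has at most $C'L_1$ tests, of which $O(\rho)$ are light.
Here $C'$ is a constant. Each remaining test is negative on $S_g$ with
probability at most $(3/4)^g$. With conditional probability at least $1/2$, at
most $2(3/4)^gC'L_1$ of them are negative. For a large constant $g$, this leaves
at most $2^{O(\rho)}n^{1/6}$ result vectors. Lemma~\ref{lem:copies} and the
restriction rule give $Z_2\le\e^{O(\rho)}n^{1/6}$. By Lemma~\ref{lem:ends}(b),
$n\le\e^{O(\rho)}n^{1/2}$, so $\rho=\Omega(L_1)$.
\end{proof}

\subsection{Constructive upper bounds for bounded $\lambda$}\label{sec:upper}

Our methods read the addresses of the defectives in blocks of exponentially
increasing length. Each block takes two stages. The first reads the block, and
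the second repairs the list if an alarm was raised.

\begin{defin}
An \emph{opening} of depth $r$, overhead $w$ and risk $\varepsilon$ is a
procedure that uses at most $\lambda r+w$ tests on average and returns a list of
$r$-cells with risk at most $\varepsilon$. The list may be empty only if all
subjects have been cleared. In that case testing stops, and all later lists
are empty.
\end{defin}

We use three openings. By \eqref{eq:sieve}, $\Sieve[r]$ is a one-stage opening
with overhead $O(r^2/\log r)$ and risk $O(2^{-r})$. For the second, apply
Lemma~\ref{lem:estimate} with $\xi=2r$, and then apply $\Sieve(\hat D,2r)$ to the
$r$-cells. By the calculation preceding \eqref{eq:sieve}, this is a two-stage
opening with overhead $O(r)$ and risk $O(2^{-r})$. The third is constructed in
the Appendix.

\begin{lemma}\label{lem:four}
Let $a\le b$ be a large integer and $r=\lceil\log a\rceil$. There is a
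four-stage opening of depth $a$, overhead $O(\sqrt{r\log r/\log\log r})$ and
risk $O(\e^{-\sqrt a})$.
\end{lemma}

An opening is extended, and finally completed, as follows.

\begin{lemma}\label{lem:extend}
Consider an opening of large depth $r$, overhead $w$ and risk $\varepsilon$, and
let $10r\le r'\le b$.
\begin{itemize}
\item[(a)] Two more stages give an opening of depth $r'$, overhead
$w+O(\varepsilon r'^2+1/r')$ and risk $O(2^{-r'/2})$.
\item[(b)] If $r'=b$, three more stages give a zero-error method with at most
$\lambda b+w+O(\varepsilon b^2+1)$ tests on average.
\end{itemize}
\end{lemma}
\begin{proof}
In both cases, first apply \Read{} with $v=r'-r\ge0.9r'$. This uses at most
$(\lambda+\varepsilon)v$ tests on average. By Lemma~\ref{lem:read}, an alarm has
probability at most $\varepsilon+O(r'^{-3})$. Put
$\beta=2^{-0.59v}\le2^{-r'/2}$.

(a) After an alarm, return the output of $\Sieve[r']$. Otherwise return the
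output of \Read. The bound on the overhead follows from \eqref{eq:sieve}. An
accepted list has at most $D$ cells, and the probability of accepting an
inexact list is at most $\lambda^2\beta$. Together with \eqref{eq:sieve}, this
bounds the risk.

(b) After an alarm, run $\Sieve[b]$ on individual subjects in place of cells.
After acceptance, perform one test on all subjects outside the output cells. In
the last stage, test every uncleared subject. It remains to show that this
stage has $O(1)$ tests on average.

The alarm case contributes at most $\lambda+2n4^{-b}$. If \Read{} accepts and
no two defectives have close words, its output is exact and the additional test
is negative. Every uncleared subject then shares its address with a defective,
which contributes at most $\lambda(1+n2^{-b})\le2\lambda$.

Finally, suppose that \Read{} accepts and two defectives have close words.
Given $\cD$, such a pair exists with probability at most $D^2\beta$. Every
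uncleared subject has a word close to that of a defective. Given $\cD$ and the
addresses of its members, the expected number of subjects with such a word is
at most $D(1+n\beta)$. This case contributes at most
$(\beta+n\beta^2)\E D^3=O(1)$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $1/\Lambda\le\lambda\le\Lambda$ and $k\ge1$, and suppose $L_k$ is large.
Then $R_{2k}=O(L_k^2/L_{k+1})$ and $R_{2k+1}=O(L_k)$. If $k\ge3$, then
\[
R_{2k+1}=O\big(\sqrt{L_kL_{k+1}/L_{k+2}}\big).
\]
\end{theorem}
\begin{proof}
For $k=1$, run the one-stage or two-stage opening with $r=b$ on individual
subjects in place of cells. On average, $O(1)$ subjects remain to be tested.

For $k\ge2$, put $r_k=b$ and $r_i=\lceil10L_{k-i+1}\rceil$ for $1\le i<k$. Then
$10r_i\le r_{i+1}$ and $2^{-r_i/2}=O(r_{i+1}^{-3})$. Start with an opening of
depth $r_1$. Use Lemma~\ref{lem:extend}(a) to reach depths $r_2,\dots,r_{k-1}$,
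and finish by Lemma~\ref{lem:extend}(b). These steps take $2k-1$ stages and add
$O(1+\sum_i1/r_i)=O(1)$ to the overhead, uniformly in $k$. By
\eqref{eq:entropy}, $\lambda b=H+O(1)$. The one-stage and two-stage openings
therefore give the first two claims.

For $k\ge3$, start instead with Lemma~\ref{lem:four} at depth $a=r_2^2$, and
continue through $r_3,\dots,r_k$. Here $10a\le r_3$, the initial risk is
$O(\e^{-r_2})=O(r_3^{-3})$, and $\log a=\Theta(L_k)$. The number of stages is
$4+2(k-3)+3=2k+1$.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} prove \eqref{eq:main}. Their
uniformity in $k$ also determines the delay needed for bounded redundancy.

\begin{corollary}\label{cor:logstar}
There is a constant $B_0$ such that, for every fixed $B\ge B_0$, the least $s$
with $R_s\le B$ equals $2\log^*n+O_B(1)$.
\end{corollary}
\begin{proof}
For a large constant $A$, let $k$ be the largest index with $L_k\ge A$. Then
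$A\le L_k<\e^A$ and $k=\log^*n-O_A(1)$. For one fixed $A$,
Theorem~\ref{thm:upper} gives $R_{2k}\le B_0$. For $A$ sufficiently large in
terms of $B$, Theorem~\ref{thm:lower} gives $R_{2k}>B$. The claim follows
because $R_s$ is nonincreasing in $s$.
\end{proof}

\subsection{Bounds for growing $\lambda$}\label{sec:growing}

We now let $1\le\lambda=o(n)$ and write $N=n/\lambda$. The three-stage method
below follows the plan of~\cite{S19}, which finds most defectives first and the
others afterwards. To obtain zero error, it adds a reliable bound on the number
of defectives missed.

\begin{theorem}\label{thm:growing}
Let $1\le\lambda=o(n)$.
\begin{itemize}
\item[(a)] The bounds of Theorem~\ref{thm:upper} hold after replacing $n$ by $N$
in the iterated logarithms and multiplying by $\lambda$. In particular,
\[
\bar m_4=\lambda\log_2N+O\Big(\lambda\frac{(\log\log N)^2}{\log\log\log N}\Big),
\]
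and $2\log^*N+O(1)$ stages suffice for redundancy $O(\lambda)$.
\item[(b)] If $\lambda\to\infty$, then $\bar m_3=(1+o(1))H$, whereas
$\bar m_2\ge(1-o(1))H/\log2$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) The constructions for Theorem~\ref{thm:upper} use no property of the prior
other than \eqref{eq:moments}. Split the subjects into $\lceil\lambda\rceil$
blocks of nearly equal sizes $n_i$. The number of defectives in block $i$
satisfies \eqref{eq:moments} with parameter $\lambda_i=\lambda n_i/n\in[1/4,2]$.
Run the constructions on all blocks in parallel, and use
$\sum_i\lambda_i\lceil\log_2n_i\rceil=H+O(\lambda)$.

(b) Fix $0<\eta<1/10$. Put $\nu=4\eta^{-5}$, $d=\lceil(1+\eta)\nu\rceil$ and
$\ell=\lceil\log N\rceil$. Split the subjects into $(1+o(1))\lambda/\nu$ blocks
of size $n_0=\lfloor\nu N\rfloor$, the last possibly smaller. The number $K$ of
defectives in a full block satisfies $\E K=\nu-o(1)$ and $\E K(K-1)\le\nu^2$.
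Hence $\E(K-\nu)^2\le\nu+o(1)$, and for large $n$,
\[
\E[K;\,K>d]\le\frac{1+\eta}{\eta^2\nu}\,\E(K-\nu)^2\le2\eta^{-2}.
\]
By monotonicity, the final bound also holds for the last block.

In stage $1$, run the tests of $\Decode(d,\lceil\log_2n_0\rceil,\xi)$ on the
subjects of each block, where $\xi$ is a constant with $d\e^{-\xi}\le\eta^{-2}$.
This takes at most $(1+2\eta+o(1))H$ tests. From each block, take a smallest
consistent set if it has at most $d$ elements. Let $\hat\cD$ be the union of
these sets, and let $U=|\cD\setminus\hat\cD|$. By Lemma~\ref{lem:decode}(a), each
block contributes at most $3\eta^{-2}$ to $\E U$. For large $n$, we get
$|\hat\cD|\le2\lambda$ and $\E U\le\eta^3\lambda$.

In the same stage, obtain $\hat D$ from Lemma~\ref{lem:estimate} with parameter
$\ell$. Also perform $t=\lceil80\ell/\eta\rceil$ check tests, each containing
each subject independently with probability $1-\e^{-1/\lambda}$. These
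additional tests number $o(H)$. A check test is \emph{unexplained} if it is
positive but misses $\hat\cD$. Given $\cD$ and $\hat\cD$, this has probability
$\e^{-|\hat\cD|/\lambda}(1-\e^{-U/\lambda})$. That probability is at most
$U/\lambda$, and at least $\eta/10$ if $U>\eta\lambda$.

Let $\mathcal F$ be the event that more than $\eta t/20$ check tests are
unexplained. The Markov and Chernoff inequalities give
\[
\Pr(\mathcal F)\le20\eta^2,\qquad
\Pr(U>\eta\lambda,\ \mathcal F^c)\le\e^{-\eta t/80}\le1/N.
\]
Put $d'=\hat D$ on $\mathcal F$, and $d'=\lceil\eta\lambda\rceil$ otherwise. Then
$\Pr(U>d')\le2/N$, and $\E d'=O(\eta\lambda)$ by the Cauchy--Schwarz inequality.

In stage $2$, run $\Sieve(d',\ell)$ on the subjects outside $\hat\cD$. This uses
$O(\eta H)$ tests on average. In stage $3$, test all uncleared subjects, of
which there are on average at most $3\lambda+3n/N=o(H)$. Thus
$\bar m_3\le(1+O(\eta)+o(1))H$ with an absolute constant. Since $\eta$ is
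arbitrary and $\bar m_3\ge H$, the first claim follows.

The second claim is a transfer of~\cite[Thm.~6]{MT11}. That theorem implies the
following for an i.i.d.\ prior with $p\to0$: for any first stage, the number of
tests plus the expected number of uncleared subjects is at least
$(1-o(1))np\log(1/p)/(\log2)^2$. By \eqref{eq:ratio}, each subject is defective
with probability at least $p=\lambda/(n+\lambda)$ given the status of all
others. Hence $\cD$ can be coupled to contain an i.i.d.\ set of prevalence $p$.
Enlarging the defective set cannot decrease the number of uncleared subjects.
Finally, the first claim of Lemma~\ref{lem:ends}(b) holds for every $\lambda$,
and the defectives account for at most $\lambda=o(H)$ uncleared subjects on
average.
\end{proof}

\section{Summary of the results and discussion}\label{sec:discussion}

Table~\ref{tab:summary} lists the bounds for $1/\Lambda\le\lambda\le\Lambda$,
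where $H=\lambda\log_2n+O(1)$. In this regime, three stages are necessary and
sufficient for $O(H)$ tests, four for $(1+o(1))H$ tests, and $2\log^*n+O(1)$ for
$H+O(1)$ tests. When $\lambda\to\infty$ and $\lambda=o(n)$,
Theorem~\ref{thm:growing} shows that exactly three stages are needed for
$(1+o(1))H$ tests.

\begin{table}[h]\centering
\caption{Order of the redundancy $R_s$ for bounded $\lambda$}\label{tab:summary}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}\hline
Stages $s$ & Lower bound (Thm.~\ref{thm:lower}) &
Upper bound (Thm.~\ref{thm:upper})\\\hline\hline
$2$ & $L_1^2/L_2$ & $L_1^2/L_2$\\\hline
$3$ & $L_1$ & $L_1$\\\hline
$4$ & $L_2^2/L_3$ & $L_2^2/L_3$\\\hline
$5$ & $\sqrt{L_2L_3/L_4}$ & $L_2$\\\hline
$2k$, $k\ge3$ & $L_k^2/L_{k+1}$ & $L_k^2/L_{k+1}$\\\hline
$2k+1$, $k\ge3$ & $\sqrt{L_kL_{k+1}/L_{k+2}}$ &
$\sqrt{L_kL_{k+1}/L_{k+2}}$\\\hline
\end{tabular}
\end{table}

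The bounds do not match for $s=5$. The opening of Lemma~\ref{lem:four} takes
four stages and our completion takes three, so this construction begins at
$s=7$. We also do not prove matching lower bounds for the additive terms in
Theorem~\ref{thm:growing}(a) when $\lambda\to\infty$. Finally, the results concern
numbers of tests and stages; the constants and the decoding time have not been
optimized.

\appendices
\section{A four-stage opening for Poisson PGT}

\begin{proof}[Proof of Lemma~\ref{lem:four}]
Using \eqref{eq:moments}, choose a power of two
$\Delta=\Theta(\log r/\log\log r)$ with $\Pr(D>\Delta)\le r^{-3}$. For
$\delta\in\{1,2,4,\dots,\Delta\}$, put
\[
u_\delta=\lceil\sqrt{r/\delta}\,\rceil,\qquad v_\delta=2^{5u_\delta}.
\]
For large $a$, we have $\delta\le u_\delta$ and $10u_\delta\le v_\delta\le a/2$.
Moreover, $2^{u_\delta}$ grows faster than any power of $r$, uniformly in
$\delta$.

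The first stage guesses $D$. The second reads part of the addresses if the
guess is right, and with high probability finds $D$ even if it is wrong.
\begin{enumerate}
\item Test the whole population. If the result is negative, stop after this
stage with the empty list. In parallel, for each $\delta$, run
$\Sieve(\delta,20u_\delta)$ on the $10u_\delta$-cells, and let $N_\delta$ be the
number of cells it leaves uncleared. \emph{Select} the least $\delta$ with
$\delta/2<N_\delta\le\delta$, if there is one.
\item If $\delta$ was selected, run $\Decode(N_\delta,v_\delta,10u_\delta)$ on the
$v_\delta$-cells, and let $\tilde D$ be its estimate $\hat K$. Otherwise run
$\Sieve[9r]$, and let $\tilde D$ be the length of its list.
\item If \Decode{} accepted in stage $2$, extend its list to depth $a$ by
\Read. Otherwise, if $1\le\tilde D\le r$, run $\Decode(\tilde D,a,5r)$ on the
$a$-cells. In all other cases, raise an alarm without testing.
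\item If stage $3$ raised an alarm, return the output of $\Sieve[a]$. Otherwise
return the output of stage $3$.
\end{enumerate}
Below, all events concerning selection or later stages are understood to
include $D\ge1$.

\emph{The guess.} Let $\mathcal B_\delta$ be the event that two defectives share
a $10u_\delta$-cell, or that at most $\delta$ of these cells are occupied and the
sieve leaves an unoccupied one uncleared. Then
$\Pr(\mathcal B_\delta)=O(2^{-10u_\delta})$. Outside $\mathcal B_\delta$, we have
$N_\delta=D$ whenever either number is at most $\delta$. The choice of $\Delta$
and Lemma~\ref{lem:decode}(a),(b) therefore give
\begin{align}
\Pr(\text{no $\delta$ is selected})&=O(r^{-3}),\label{eq:none}\\
\Pr(\text{$\delta$ is selected and stage $2$ raises an alarm})
&=O(2^{-10u_\delta}).\label{eq:alarm2}
\end{align}

\emph{The count.} Fix $\delta$ and write $u=u_\delta$. If $\delta$ is selected and
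$D>\delta u$, then the first $\delta u$ defectives lie in at most $\delta$ of the
$10u$-cells. This has probability at most
\[
2^{10u\delta}(\delta2^{-10u})^{\delta u}\le2^{-9\delta u^2}\le2^{-9r}\le a^{-6}.
\]
Two defectives share a $v_\delta$-cell with probability
$O(2^{-v_\delta})=O(a^{-6})$. If $\delta$ is selected and neither event occurs,
the number of occupied $v_\delta$-cells is $K=D\le2uN_\delta$. By
Lemma~\ref{lem:decode}(b), $\hat K$ is then wrong with probability at most
$2\exp(-2^u/(8\delta))\le a^{-6}$. The list of $\Sieve[9r]$ is inexact with
probability $O(a^{-6})$. Summing over $\delta$, all these exceptional events
together have probability $O(a^{-5})$. In particular,
\begin{equation}\label{eq:count}
\Pr(\tilde D\ne D)=O(a^{-5}).
\end{equation}

\emph{Alarms in stage $3$.} Exclude the exceptional events just listed, the
event $D>r$, and the event that two defectives share an $a$-cell. Their total
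probability is $O(a^{-5})$. If stage $2$ accepted, then
$N_\delta=\hat K=K=D$, so its list is exact. By Lemma~\ref{lem:read}, alarms of
\Read{} contribute at most $2\lambda\e^{-a/2500}$ for each $\delta$. Otherwise,
stage $3$ runs \Decode{} with the correct number of occupied cells, and it
raises an alarm with probability at most $\e^{-5r}+2\e^{-a/(32r)}$. Thus stage
$3$ raises an alarm with probability $O(a^{-5})$, and stage $4$ uses $O(1)$
tests on average.

\emph{The overhead.} Stage $1$ uses
$O(\sum_\delta\delta u_\delta)=O(\sqrt{r\Delta})$ tests. If stage $2$ accepts,
stages $2$ and $3$ together use
$\tilde Da+O(\delta u_\delta)=\tilde Da+O(\sqrt{r\Delta})$ tests. Otherwise,
stage $2$ uses $O(\delta v_\delta)$ tests if $\delta$ was selected, and $O(r^2)$
if nothing was selected. Stage $3$ then uses at most $\tilde Da+O(r^2)$ tests if
$\tilde D\le r$, and none if $\tilde D>r$. By \eqref{eq:count}, the terms
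$\tilde Da$ contribute at most
$a\,\E[\tilde D;\,\tilde D\le r]\le\lambda a+O(1)$ in total. By \eqref{eq:none}
and \eqref{eq:alarm2}, the other terms arising when stage $2$ does not accept
contribute
\[
O(r^{-1})+\sum_\delta O\big(2^{-10u_\delta}(\delta v_\delta+r^2)\big)=O(1).
\]
The overhead is therefore $O(\sqrt{r\Delta})$, as required.

\emph{The risk.} By \eqref{eq:sieve}, $\Sieve[a]$ contributes $O(2^{-a})$. A list
accepted by \Read{} has at most $D$ cells, and it is exact unless two defectives
have close words. This contributes $O(2^{-0.29a})$ for each $\delta$. A list
accepted by \Decode{} in stage $3$ has at most $r$ cells. It is exact unless two
defectives share an $a$-cell or the number of occupied cells differs from
$\tilde D$. By Lemma~\ref{lem:decode}(c), this contributes
$O(r2^{-a}+r\e^{-a/(32r)})$. The total risk is $O(\e^{-\sqrt a})$.
\end{proof}

\begin{thebibliography}{99}
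\bibitem{D43} R.~Dorfman, ``The detection of defective members of large
populations,'' \emph{Ann. Math. Statist.}, vol.~14, 1943.
\bibitem{AJS19} M.~Aldridge, O.~Johnson, and J.~Scarlett, ``Group testing: An
information theory perspective,'' \emph{Found. Trends Commun. Inf. Theory},
vol.~15, 2019.
\bibitem{EM15} A.~Emad and O.~Milenkovic, ``Poisson group testing: A
probabilistic model for Boolean compressed sensing,'' arXiv:1410.5373.
\bibitem{CGHL} A.~Coja-Oghlan, O.~Gebhard, M.~Hahn-Klimroth, and P.~Loick,
``Optimal group testing,'' arXiv:1911.02287.
\bibitem{BPS} W.~H. Bay, E.~Price, and J.~Scarlett, ``Optimal non-adaptive
probabilistic group testing in general sparsity regimes,'' arXiv:2006.01325.
\bibitem{DM12} P.~Damaschke and A.~S. Muhammad, ``Randomized group testing both
query-optimal and minimal adaptive,'' in \emph{Proc. SOFSEM}, 2012.
\bibitem{S19} J.~Scarlett, ``Noisy adaptive group testing: Bounds and
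algorithms,'' arXiv:1803.05099.
\bibitem{HL19} M.~Hahn-Klimroth and P.~Loick, ``Optimal adaptive group
testing,'' arXiv:1911.06647.
\bibitem{H72} F.~K. Hwang, ``A method for detecting all defective members in a
population by group testing,'' \emph{J. Amer. Statist. Assoc.}, vol.~67, 1972.
\bibitem{V20} I.~Vorobyev, ``Optimal multistage group testing algorithm for 3
defectives,'' arXiv:2001.08005.
\bibitem{BL02} T.~Berger and V.~I. Levenshtein, ``Asymptotic efficiency of
two-stage disjunctive testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.
\bibitem{MT11} M.~M\'ezard and C.~Toninelli, ``Group testing with random pools:
Optimal two-stage algorithms,'' arXiv:0706.3104.
\bibitem{A20} M.~Aldridge, ``Conservative two-stage group testing in the linear
regime,'' arXiv:2005.06617.
\bibitem{ST13} M.~Sa\u{g}lam and G.~Tardos, ``On the communication complexity of
sparse set disjointness and exists-equal problems,'' in \emph{Proc. FOCS}, 2013.
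\bibitem{KNPWWY} M.~Kapralov, J.~Nelson, J.~Pachocki, Z.~Wang, D.~P. Woodruff,
and M.~Yahyazadeh, ``Optimal lower bounds for universal relation, and for
samplers and finding duplicates in streams,'' in \emph{Proc. FOCS}, 2017.
\bibitem{DM10} P.~Damaschke and A.~S. Muhammad, ``Bounds for nonadaptive group
tests to estimate the amount of defectives,'' in \emph{Proc. COCOA}, 2010.
\bibitem{M78} M.~B. Malyutov, ``The separating property of random matrices,''
\emph{Math. Notes}, vol.~23, 1978.
\bibitem{ABJ14} M.~Aldridge, L.~Baldassini, and O.~Johnson, ``Group testing
algorithms: Bounds and simulations,'' \emph{IEEE Trans. Inf. Theory}, vol.~60,
2014.
\bibitem{SAFFRON} K.~Lee, K.~Chandrasekher, R.~Pedarsani, and K.~Ramchandran,
``SAFFRON: A fast, efficient, and robust framework for group testing based on
sparse-graph codes,'' \emph{IEEE Trans. Signal Process.}, vol.~67, 2019.
\end{thebibliography}
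\end{document}
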